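# Exp-Concave Proper Losses for a Prescribed Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixable binary proper loss can be made exp-concave by changing its link function. In regression, however, the link is part of the model. We ask the reverse question: with the link fixed, how much exp-concavity can be gained by changing the proper loss, if its divergence must still dominate the original one? In the binary case we show that every smooth link on a compact interval has a greatest 1-exp-concave proper loss, and we give it in closed form. For the softmax link with any number of classes, on any convex set where the log-odds vary by at most $D$, we construct a proper loss that dominates the Kullback–Leibler divergence and is $\frac{1}{1+D}$-exp-concave. This constant is optimal, whereas the constant of cross-entropy can be exponentially small. We also find the exact constant when the divergence must stay within a factor $1+\epsilon$ of Kullback–Leibler. As an application we determine the minimax risk of within-model logistic regression as a function of the amount of misspecification.

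## 1. Introduction

A proper composite loss has two components: a link function, which relates predictions to class probabilities, and a proper loss, which scores those probabilities (Buja et al., 2005; Reid and Williamson, 2010). If the composite is exp-concave, averaging predictions gives constant regret against finitely many experts (Kivinen and Warmuth, 1999) and logarithmic regret against a convex parameter set (Hazan et al., 2007). Kamalaruban, Williamson and Zhang (2015) characterized the exp-concave proper composite losses. They showed that any $\beta$-mixable binary proper loss becomes $\beta$-exp-concave under a suitable link.

For a linear predictor, changing the link changes the family of conditional distributions being fitted. Changing the proper loss preserves both the family and the optimality of the true conditional distribution. So it is natural to *fix the link and choose the loss*. Any exp-concavity constant can be improved by scaling the loss down, so a normalization is needed. We require the divergence (conditional excess risk) of the new loss to dominate that of a reference loss.

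The case of most interest is cross-entropy. With $n$ classes and logits that differ by at most $B$, its exp-concavity constant is $1/((n-1)e^{B})$. Hazan et al. (2014) showed that within-model learners cannot in general attain fast rates with polynomial dependence on $B$. This led to methods that predict outside the model (Foster et al., 2018; Mourtada and Gaïffas, 2022). We show that the exponentially small constant is forced neither by the softmax link nor by the need to control Kullback–Leibler (KL) divergence.

Our results are as follows.

- Every binary link has a greatest 1-exp-concave proper loss, which can be read off from the tangent lines of the inverse link (Theorem 2). This answers the question exactly for every reference loss (Corollary 3).
- For softmax we find the optimal constant as a function of the diameter of the domain, for every number of classes (Theorem 5). In the example above, $(n-1)e^B$ falls to at most $1+2B$ (Corollary 6).
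- For binary logistic regression with $d$ parameters, $T$ samples and misspecification at most $A$, the within-model minimax excess risk has order $\min\{1,Bd/T+\sqrt{ABd/T}\}$, provided $B$ exceeds an absolute constant and $AT/d$ is not exponentially large in $B$. Empirical risk minimization with the new loss gives the upper bound (Theorem 8).

The closest earlier results are Propositions 5 and 6 of Kamalaruban et al. (2015). The first tests a given binary loss and link by a differential inequality, and our Lemma 1 is an integrated form of it. The second gives an envelope that is necessary but not sufficient. Reid et al. (2012) study the analogous conditions for convexity. For the identity link our greatest loss is log loss, whose extremality in related senses is known (van Erven et al., 2012; Painsky and Wornell, 2020).

Our multi-class construction draws on two existing ideas. Exponentiating cross-entropy gives a loss that is proper for softmax at a different temperature (Sypherd et al., 2022; see also Tan and Zhang, 2022). Our normalizing function is a shortfall risk measure in the sense of Föllmer and Schied (2002).

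Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A, and Appendices B and C work out standard links.

## 2. Preliminaries and Background

### 2.1. Notation

We write $\Delta^n$ for the probability simplex in $\mathbb R^n$, $e_j$ for a unit coordinate vector, $\mathbf 1$ for the all-ones vector and $x\cdot y$ for the inner product. The oscillation seminorm is $\|v\|_{\rm o}=\max_jv_j-\min_jv_j$. The *diameter* of $\mathcal V\subseteq\mathbb R^n$ is $\sup_{u,v\in\mathcal V}\|u-v\|_{\rm o}$. For a set of logit vectors, this is the largest change in any pairwise log-odds.

### 2.2. Proper and Composite Losses

Let $\mathcal V$ be convex, and let the inverse link $\sigma$ map $\mathcal V$ into the interior of $\Delta^n$. A *loss* is a continuous map $\ell:\mathcal V\to\mathbb R^n$. Additive constants play no role. The *divergence* of $\ell$ is
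$$
\mathrm{Div}_\ell(v,u)=\sigma(v)\cdot\big(\ell(u)-\ell(v)\big).
$$
The loss is *$\sigma$-proper* if $\mathrm{Div}_\ell\ge0$ on $\mathcal V\times\mathcal V$. The log loss $-\log\sigma_j(v)$ has divergence $\mathrm{KL}(\sigma(v)\|\sigma(u))$. Our impossibility results assume properness only on $\mathcal V$. The losses we construct extend to proper losses on the whole interior of the simplex.

A loss is *$\alpha$-exp-concave* if every $e^{-\alpha\ell_j}$ is concave. Such a loss is convex, and $\ell$ is $\frac1\kappa$-exp-concave exactly when $\ell/\kappa$ is 1-exp-concave.

### 2.3. The Cost of Exp-Concavity

We say that $\ell$ *dominates* $\ell^0$ if $\mathrm{Div}_\ell\ge\mathrm{Div}_{\ell^0}$. For given $\sigma$ and $\mathcal V$, define
$$
\mathrm{cost}(\ell^0)=\inf\left\{\kappa>0:\ \text{some $\tfrac1\kappa$-exp-concave $\sigma$-proper loss dominates }\ell^0\right\}.
$$
The number $\kappa$ is the factor that appears in regret bounds. We will use the following result of Hazan et al. (2007). For $\frac1\kappa$-exp-concave functions on a compact convex subset of $\mathbb R^d$, the Weighted Average Algorithm with uniform prior and learning rate $1/\kappa$ has regret at most
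$$
\kappa d\,(1+\log(T+1)) \tag{1}
$$
after $T$ rounds.

## 3. Exp-Concave Losses for a Prescribed Link

We treat arbitrary binary links first, then the multi-class softmax link, and finally the consequences for regression.

### 3.1. Binary links

Let $\mathcal V=[a,b]$, and identify $\sigma(v)$ with the probability of class 1. Assume that $\sigma:[a,b]\to(0,1)$ is $C^1$ with $\sigma'>0$, and put $\bar\sigma=1-\sigma$. A continuous function $k\ge0$ defines a $\sigma$-proper loss through
$$
\ell_1'=-\bar\sigma k,\qquad \ell_2'=\sigma k,\qquad
\mathrm{Div}_\ell(v,u)=\int_v^u(\sigma(s)-\sigma(v))\,k(s)\,ds. \tag{2}
$$
We call $k$ the *weight* of $\ell$. The usual weight function on probabilities is $w(\sigma(v))=k(v)/\sigma'(v)$. Taking $u$ close to $v$ in (2) shows that one such loss dominates another exactly when its weight is pointwise at least as large.

**Lemma 1.** *Every convex $\sigma$-proper loss has the form (2) on $(a,b)$, where $k$ is continuous and either identically zero or everywhere positive. A loss with continuous positive weight $k=1/h$ is 1-exp-concave if and only if both functions*
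$$
Z_1(v)=v-\frac{h(v)}{\bar\sigma(v)},\qquad Z_2(v)=v+\frac{h(v)}{\sigma(v)}
$$
*are nonincreasing on $(a,b)$.*

The tangent to the graph of $\sigma$ at $u$ reaches heights 0 and 1 at the points
$$
l(u)=u-\frac{\sigma(u)}{\sigma'(u)},\qquad r(u)=u+\frac{\bar\sigma(u)}{\sigma'(u)}.
$$
Put $l^*(v)=\min_{a\le u\le v}l(u)$ and $r^*(v)=\max_{v\le u\le b}r(u)$, and define
$$
h^*(v)=\max\big\{\sigma(v)\,(r^*(v)-v),\ \ \bar\sigma(v)\,(v-l^*(v))\big\}. \tag{3}
$$

**Theorem 2.** *The loss $\ell^*$ with weight $1/h^*$ is 1-exp-concave, and it dominates every 1-exp-concave $\sigma$-proper loss on $[a,b]$.*

For the identity link we have $l=0$ and $r=1$, so $\ell^*$ is log loss. Theorem 2 supplies the corresponding loss for every other link. Up to scale, this one loss is optimal for all reference losses at once.

**Corollary 3.** *Let $\ell^0$ have a continuous positive weight $k_0$ on $[a,b]$. Then*
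$$
\mathrm{cost}(\ell^0)=\max_{a\le v\le b}k_0(v)\,h^*(v),
$$
*and the cost is attained by a multiple of $\ell^*$. Suppose further that $\ell^0$ is convex, that each partial loss varies by at most $W$, and that $k_0\sigma\bar\sigma/\sigma'\le1/\beta$. Then*
$$
\mathrm{cost}(\ell^0)\le W+1/\beta .
$$

The last hypothesis is the criterion for $\beta$-mixability (van Erven et al., 2012). Kamalaruban et al. (2015) obtain $\kappa=1/\beta$ by changing the link. Thus, for a convex loss, keeping the link adds at most the range of the loss.

For the logit link on $[-B,B]$, the cost of log loss is the root of
$$
\kappa+\log\kappa=B+e^{-B}
$$
(Appendix B). At $B=10$ this is about $7.9$, while the logistic loss itself needs $\kappa=e^{10}\approx22026$. Such a gain depends on the link: for the complementary log-log link the cost remains exponential (Appendix C).

### 3.2. The softmax link

Now let $\sigma_j(v)=e^{v_j}/\sum_ie^{v_i}$ for $v\in\mathbb R^n$. When $n>2$ the weight is a matrix subject to integrability conditions, so it cannot be prescribed pointwise. Instead, we write cross-entropy as a normalizer minus a logit, apply a scalar function to that difference, and choose a new normalizer that restores properness.

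Fix $1\le M\le\kappa$ and $v^0,\tau\in\mathbb R^n$. Define
$$
g(t)=\min\{\max\{t,M\},\kappa\},\qquad
F(t)=\int_t^\kappa\frac{\kappa\,ds}{g(s)},\qquad
G(t)=\int_{-\infty}^t\frac{e^s\,ds}{g(s)}.
$$
Let $c(v)$ be the unique root $c$ of
$$
\sum_{j=1}^ne^{v^0_j-\tau_j}\Big[G(\tau_j+v_j-v_j^0-c)-G(\tau_j)\Big]=0, \tag{4}
$$
and set
$$
t_j(v)=\tau_j+v_j-v_j^0-c(v),\qquad \ell_j(v)=F(t_j(v)). \tag{5}
$$
On $[M,\kappa]$ we have $F(t)=\kappa\log(\kappa/t)$, and $G$ is the exponential integral up to an additive constant. Evaluating the loss requires solving one monotone scalar equation.

**Proposition 4.** *The loss (5) is convex, $C^1$ and softmax-proper on $\mathbb R^n$. Moreover:*

1. *Each $t_j$ is concave, $t_j(v^0)=\tau_j$, and $|t_j(u)-t_j(v)|\le\|u-v\|_{\rm o}$.*
2. *The loss is $\frac1\kappa$-exp-concave on any convex set where all the $t_j$ lie in $[M,\kappa]$.*
3. *With $\underline L(p)=\inf_vp\cdot\ell(v)$, we have for all $p\in\Delta^n$ and $u\in\mathbb R^n$*
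$$
\mathrm{KL}(p\|\sigma(u))\ \le\ p\cdot\ell(u)-\underline L(p)\ \le\ \frac\kappa M\,\mathrm{KL}(p\|\sigma(u)). \tag{6}
$$

A suitable choice of $\tau$ gives the main result. In its statement, $\epsilon=\infty$ means that no upper bound is imposed on the divergence.

**Theorem 5.** *Let $n\ge2$, $D>0$ and $\epsilon\in(0,\infty]$, and put*
$$
\kappa=D+\max\{1,\,D/\epsilon\}.
$$

1. *For every convex $\mathcal V\subseteq\mathbb R^n$ of diameter at most $D$, some loss of the form (5) is $\frac1\kappa$-exp-concave on $\mathcal V$ and satisfies, for all $u,v\in\mathbb R^n$,*
$$
\mathrm{KL}(\sigma(v)\|\sigma(u))\le\mathrm{Div}_\ell(v,u)\le(1+\epsilon)\,\mathrm{KL}(\sigma(v)\|\sigma(u)). \tag{7}
$$
2. *For every $0<\kappa'<\kappa$ there is a segment $\mathcal V\subseteq\mathbb R^n$ of diameter $D$ on which no $\frac1{\kappa'}$-exp-concave loss satisfies (7).*

*In particular, the supremum of the cost of log loss over convex sets of diameter $D$ is exactly $1+D$.*

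The bound depends neither on $n$ nor on how small the probabilities in $\sigma(\mathcal V)$ are. By contrast, cross-entropy is $\alpha$-exp-concave at $p=\sigma(v)$ exactly when
$$
\mathrm{Var}_p(\xi)\ge\alpha(\xi_j-p\cdot\xi)^2\quad\text{for all }\xi\text{ and }j.
$$
By Cauchy–Schwarz this means $\alpha\le\min_jp_j/(1-p_j)$. On the usual domain $\mathcal V_B=\{v:\|v\|_{\rm o}\le B\}$, cross-entropy therefore needs $\kappa=(n-1)e^B$. On this domain our construction is optimal to first order as $B\to\infty$, uniformly in $n$.

**Corollary 6.** *The cost $\kappa_n(B)$ of log loss on $\mathcal V_B$ is at most $1+2B$, and it tends to $1+2B$ as $n\to\infty$. Uniformly in $n\ge2$ and $B>0$,*
$$
\kappa_n(B)=B+\min\{B,\log n\}+O(\log(2+B)).
$$

### 3.3. Logistic regression

For $B\ge1$ and $0<\epsilon\le1$, let $\ell^{B,\epsilon}$ be the loss (5) with
$$
M=2B/\epsilon,\qquad \kappa=M+2B\le4B/\epsilon,\qquad v^0=0,\qquad\tau=(M+B)\mathbf 1 .
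$$
By Proposition 4, it is $\frac1\kappa$-exp-concave on $\mathcal V_B$ and satisfies (6) with $\kappa/M=1+\epsilon$.

Consider a model $q_\theta(x)=\sigma(\Phi(x)\theta)$, where $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$ and $\Phi(x)\theta$ always lies in $\mathcal V_B$. In round $i$ the learner chooses $\theta_i\in\Theta$. Nature then chooses $x_i$ and an arbitrary $p_i\in\Delta^n$, and reveals $x_i$ and a label $y_i\sim p_i$.

**Corollary 7.** *The Weighted Average Algorithm with loss $\ell^{B,\epsilon}$ satisfies, for every $\theta\in\Theta$,*
$$
\mathbb E\sum_{i=1}^T\mathrm{KL}(p_i\|q_{\theta_i}(x_i))
\le(1+\epsilon)\,\mathbb E\sum_{i=1}^T\mathrm{KL}(p_i\|q_\theta(x_i))+\frac{4Bd}{\epsilon}\,(1+\log(T+1)).
$$

Because the loss is proper, the factor $1+\epsilon$ multiplies only the approximation error and not the entropy of the labels.

For two classes and independent data, we can remove the logarithm and prove a matching lower bound. Let $q_\theta(x)=\sigma((\theta\cdot x,0))$, where $|\theta\cdot x|\le B$ for all $\theta\in\Theta$ and $x\in\mathcal X$. For a distribution $P$ on $\mathcal X\times\{1,2\}$ with conditional label distribution $p(x)$, put
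$$
K_P(\theta)=\mathbb E\,\mathrm{KL}(p(X)\|q_\theta(X)),\qquad A(P)=\min_{\theta\in\Theta}K_P(\theta).
$$
Then $A(P)$ measures misspecification, and $K_P(\theta)-A(P)$ is the usual excess logistic risk.

**Theorem 8.**

1. *Let $B\ge1$ and $0<\epsilon\le1$. Any measurable minimizer $\hat\theta$ over $\Theta$ of the empirical $\ell^{B,\epsilon}$-risk of $T$ independent samples satisfies*
$$
\mathbb E\,K_P(\hat\theta)\le(1+\epsilon)A(P)+\frac{32Bd}{\epsilon\,(T+1)} .
$$
2. *Let $\Theta=[-B,B]^d$ and $\mathcal X=\{x:\|x\|_1\le1\}$, with $d\ge2$ and $B\ge48$. For $0\le A\le\min\{1,de^{B/4}/T\}$,*
$$
\inf_{\hat\theta}\ \sup_{P:\,A(P)\le A}\ \mathbb E\big[K_P(\hat\theta)-A(P)\big]
\ \asymp\ \min\left\{1,\ \frac{Bd}{T}+\sqrt{\frac{ABd}{T}}\right\}.
$$
*The infimum is over all $\Theta$-valued estimators, possibly randomized, and the implied constants are universal.*

At $A=1$ the restriction on $P$ is vacuous, and we see the $\sqrt{B/T}$ behaviour found by Hazan et al. (2014) on the Euclidean ball. Our lower bound adapts their device of a short instance that pins down one coordinate. At $A=0$, general entropy methods for well-specified models (see Bilodeau et al., 2023) already avoid exponential dependence on $B$, but carry logarithmic factors. Theorem 8 gives the exact order at both ends and in between, with no assumption on the covariate distribution beyond the bound on the logits.

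## 4. Conclusions

A mixable loss with a poor exp-concavity constant can be repaired in two ways.

- If the parameterization is free, one can keep the loss and change the link. In the binary case this gives $\kappa=1/\beta$ (Kamalaruban et al., 2015).
- If the link belongs to the model, one can keep the link and change the loss. This gives $\kappa\le W+1/\beta$ for convex binary losses, and $\kappa\le1+D$ for softmax with any number of classes.

We have not treated other multi-class links, and we do not know whether softmax has a greatest 1-exp-concave proper loss when $n>2$. The upper bound in Theorem 8(2) also uses knowledge of $A$ to choose $\epsilon$.

## Appendix A. Proofs

**Proof (Lemma 1).** Let $\ell$ be convex and $\sigma$-proper. Outside a countable set both partial losses are differentiable, and properness gives $\sigma\ell_1'+\bar\sigma\ell_2'=0$. Taking one-sided limits, the same identity holds everywhere in $(a,b)$ for the left derivatives and for the right derivatives. The jumps of $\ell_1'$ and $\ell_2'$ are nonnegative, so they vanish. Hence $\ell$ is $C^1$, and (2) holds with $k=\ell_2'-\ell_1'$.

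Properness gives $k\ge0$. By convexity, $\sigma k$ is nondecreasing and $\bar\sigma k$ is nonincreasing. So if $k$ is positive at one point, it is positive everywhere.

Now let $f$ be $C^1$ with $f'$ nowhere zero. Put $\phi=e^{-f}$ and $Z=v+1/f'$, so that $\phi'=-\phi/(Z-v)$. If either $\phi'$ or $Z$ is monotone, both are continuous and locally of bounded variation. The chain rule for Stieltjes measures then gives
$$
d\phi'=\phi\,(f')^2\,dZ .
$$
Thus $\phi$ is concave exactly when $Z$ is nonincreasing. Apply this to $f=\ell_1$ and $f=\ell_2$. ∎

**Proof (Theorem 2).** *Domination.* Let $\ell$ be 1-exp-concave and $\sigma$-proper. By Lemma 1 we may assume that its weight $1/h$ is positive, so that $Z_1$ and $Z_2$ are nonincreasing. For $a<v\le u<b$,
$$
\frac{\sigma(u)}{\bar\sigma(u)}=\frac{u-Z_1(u)}{Z_2(u)-u}\ \ge\ \frac{u-Z_1(v)}{Z_2(v)-u},
$$
where all numerators and denominators are positive. Equivalently,
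$$
\sigma(u)\ge\frac{u-Z_1(v)}{Z_2(v)-Z_1(v)},
$$
with equality at $u=v$. Taking right derivatives at $u=v$ gives
$$
\sigma'\ge\frac1{Z_2-Z_1}=\frac{\sigma\bar\sigma}h .
$$
It follows that $Z_2\ge r$ and $Z_1\le l$. By monotonicity of $Z_1,Z_2$ and continuity of $r,l$, we get $Z_2\ge r^*$ and $Z_1\le l^*$. Together these say $h\ge h^*$.

*Exp-concavity.* The function $h^*$ is continuous and positive. For $h=h^*$ we have
$$
Z_2=\max\{r^*,J\},\qquad J(v)=v+\frac{\bar\sigma(v)}{\sigma(v)}\,(v-l^*(v)).
$$
Suppose $J(v)>r^*(v)$. Then $J(v)>r(v)$, which rearranges to $l^*(v)<l(v)$. So $l^*$ is constant near $v$, and
$$
J'(v)=\frac{\sigma(v)-\sigma'(v)(v-l^*(v))}{\sigma(v)^2}<0 .
$$

Now take $u<v$, and note that $r^*$ is nonincreasing. If $Z_2(v)=r^*(v)$, then $Z_2(v)\le r^*(u)\le Z_2(u)$. Otherwise, let $s$ be the smallest point of $[u,v]$ such that $J>r^*$ on $(s,v]$. Then $Z_2(v)=J(v)\le J(s)$. Either $s=u$, or $J(s)=r^*(s)\le r^*(u)$. In both cases $J(s)\le Z_2(u)$.

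Thus $Z_2$ is nonincreasing. Reflecting $v\mapsto-v$ and exchanging the classes gives the same conclusion for $Z_1$, and Lemma 1 applies. ∎

**Proof (Corollary 3).** By Theorem 2, $\kappa\ell^*$ is the greatest $\frac1\kappa$-exp-concave $\sigma$-proper loss. It dominates $\ell^0$ exactly when $\kappa\ge k_0h^*$ everywhere.

Under the further hypotheses, convexity gives for $v\le u$
$$
k_0(v)\sigma(v)(r(u)-v)
=(\ell_2^0)'(v)(u-v)+(\ell_2^0)'(v)\frac{\bar\sigma(u)}{\sigma'(u)}
\le W+(\ell_2^0)'(u)\frac{\bar\sigma(u)}{\sigma'(u)}\le W+\frac1\beta .
$$
This bounds the contribution of the first term of (3). The second is symmetric. ∎

**Proof (Proposition 4).** The derivative $G'=e^t/g(t)$ is continuous and positive. Its logarithmic derivative is $1-1/t\ge0$ on $(M,\kappa)$ and $1$ outside $[M,\kappa]$. Hence $G$ is convex. This is where $M\ge1$ is used.

The left side of (4) is strictly decreasing in $c$. It is nonnegative at $\min_j(v_j-v_j^0)$ and nonpositive at $\max_j(v_j-v^0_j)$. So the root exists and is unique, and $c(v^0)=0$. By the implicit function theorem, $c$ is jointly $C^1$ in $(v,\tau)$.

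The epigraph of $v\mapsto c(v)$ is the set where the left side of (4) is nonpositive, and that side is jointly convex in $(v,c)$. So $c$ is convex and each $t_j$ is concave. Since $F$ is $C^1$, convex and decreasing, $\ell_j$ is $C^1$ and convex.

Put $k_j=\kappa/g(t_j)\in[1,\kappa/M]$. Since $e^{v_j^0-\tau_j}e^{t_j}=e^{v_j-c}$, differentiating (4) gives
$$
\nabla c=\mu,\qquad \mu_j=\frac{\sigma_jk_j}{\sum_i\sigma_ik_i}.
$$
The derivatives in a direction $\xi$ are therefore
$$
\partial_\xi t_j=\xi_j-\mu\cdot\xi,\qquad \partial_\xi\ell_j=-k_j(\xi_j-\mu\cdot\xi). \tag{8}
$$
As $\mu$ is a probability vector, $|\partial_\xi t_j|\le\|\xi\|_{\rm o}$. This proves part 1, and it shows that $\ell$ is invariant under translation by multiples of $\mathbf 1$. Where $M\le t_j\le\kappa$ we have $e^{-\ell_j/\kappa}=t_j/\kappa$, which proves part 2.

For part 3, first let $p$ be interior, and let $q=\sigma(u)$. For $s\in[0,1]$ define, componentwise,
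$$
p^s=p+s(q-p),\qquad v^s=\log p^s,\qquad \xi=\frac{dv^s}{ds}=\frac{q-p}{p^s}.
$$
Evaluate $k_j$ and $\mu$ at $v^s$. Then $p_j=p^s_j(1-s\xi_j)$ and $\sum_jp_j^sk_j(\xi_j-\mu\cdot\xi)=0$. By (8),
$$
\frac d{ds}\,p\cdot\ell(v^s)=s\sum_jp^s_jk_j\,\xi_j(\xi_j-\mu\cdot\xi)
=s\min_{m\in\mathbb R}\sum_jp_j^sk_j(\xi_j-m)^2 .
$$
Since $p^s\cdot\xi=0$, we also have
$$
\frac d{ds}\,\mathrm{KL}(p\|p^s)=s\sum_jp_j^s\xi_j^2=s\min_{m\in\mathbb R}\sum_jp^s_j(\xi_j-m)^2 .
$$
Using $1\le k_j\le\kappa/M$ and integrating over $s$,
$$
\mathrm{KL}(p\|q)\le p\cdot\ell(u)-p\cdot\ell(\log p)\le\frac\kappa M\mathrm{KL}(p\|q).
$$
This proves properness, and (6) for interior $p$.

Finally, $G\ge0$ and $G(t)\to\infty$ as $t\to\infty$, so (4) bounds each $t_j$ above. Hence $\ell$ is bounded below. So $\underline L$ is finite, concave and upper semicontinuous on $\Delta^n$, and therefore continuous along segments. Taking limits along a segment from the interior gives (6) on the boundary. ∎

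**Proof (Theorem 5).** *Part 1.* Put $M=\max\{1,D/\epsilon\}$, so that $\kappa=M+D$ and $\kappa/M\le1+\epsilon$. By invariance along $\mathbf 1$, we may replace $\mathcal V$ by the closure of $\{v-v_n\mathbf 1:v\in\mathcal V\}$, which is compact and convex. Fix $v^0\in\mathcal V$. For $\tau\in[M,\kappa]^n$ define
$$
\Gamma_j(\tau)=M+\tau_j-\min_{v\in\mathcal V}t_j(v;\tau).
$$
The map $\Gamma$ is continuous. By Proposition 4(1) we have $0\le\tau_j-\min_{\mathcal V}t_j\le D$, so $\Gamma$ maps $[M,\kappa]^n$ into itself. Brouwer's theorem gives a fixed point.

At this fixed point $\min_{\mathcal V}t_j=M$ for every $j$, and hence $\max_{\mathcal V}t_j\le M+D=\kappa$. Parts 2 and 3 of Proposition 4 give the claim.

*Part 2.* Let $b-a=D$, and consider the segment
$$
\mathcal V=\{(s+\log(n-1))e_1:\ a\le s\le b\}.
$$
Here class 1 has probability $\sigma(s)=1/(1+e^{-s})$, and the other classes share the remainder equally. Suppose that $\ell$ is $\frac1{\kappa'}$-exp-concave and satisfies (7) on $\mathcal V$. Form the binary loss
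$$
\Big(\ell_1,\ \frac1{n-1}\sum_{j\ge2}\ell_j\Big).
$$
It has the same divergence as $\ell$, and merging the classes leaves KL unchanged on $\mathcal V$. It is also $\frac1{\kappa'}$-exp-concave, because a geometric mean of positive concave functions is concave. Log loss has weight 1 under the logit link, so the weight of the binary loss satisfies $1\le k\le1+\epsilon$.

Since $l^*(s)\le l(a)\le a-1$, Corollary 3 gives
$$
\kappa'\ge\bar\sigma(s)(1+s-a)\qquad(a\le s\le b). \tag{9}
$$
Next, apply Lemma 1 with $h=\kappa'/k$. Monotonicity of $Z_1$ gives
$$
\frac{h(s)}{\bar\sigma(s)}\ge\frac{h(u)}{\bar\sigma(u)}+s-u\qquad(a<u<s<b).
$$
Let $u\downarrow a$ and $s\uparrow b$, and take $s=b$ in (9). We obtain
$$
\frac{\kappa'}{\bar\sigma(b)}\ \ge\ D+\max\left\{1,\frac{\kappa'}{1+\epsilon}\right\}.
$$
If such a loss existed for every $b$, letting $b\to-\infty$ would give both $\kappa'\ge D+1$ and $\kappa'\ge D+D/\epsilon$. This contradicts $\kappa'<\kappa$. ∎

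**Proof (Corollary 6).** For the upper bound take $M=1$, $v^0=0$, $\tau=(1+B)\mathbf 1$ and
$$
\kappa=1+B+\min\{B,\ \log n+\log(1+2B)\}.
$$
On $\mathcal V_B$, Proposition 4(1) gives $1\le t_j\le1+2B$. Equation (4) reads $\sum_jG(t_j)=nG(1+B)$. Since $e^t/\kappa\le G(t)\le e^t$, we also have
$$
t_j\le1+B+\log n+\log\kappa\le1+B+\log n+\log(1+2B).
$$
So $t_j\in[1,\kappa]$, and Proposition 4 yields $\kappa_n(B)\le\kappa$.

For the lower bound, note that (9) used only domination of log loss. The set $\mathcal V_B$ contains the segment with $a=-B-\log(n-1)$ and $b=B-\log(n-1)$. Taking $s=b$ in (9) and letting $n\to\infty$ gives the stated limit.

For general $n$, take $s=\min\{b,-\log(1+B)\}\in[a,b]$. Then $\sigma(s)(1+s-a)\le\frac{1+2B}{2+B}\le2$, so
$$
\kappa_n(B)\ge s-a-1=B+\min\{B,\ \log(n-1)-\log(1+B)\}-1 .\qquad∎
$$

**Proof (Corollary 7).** Write $\ell=\ell^{B,\epsilon}$. The functions $\theta\mapsto\ell_{y_i}(\Phi(x_i)\theta)$ are $\frac1\kappa$-exp-concave, so (1) applies. Condition on the past and on $x_i,p_i$. By (6), the expected regret to $\theta$ in round $i$ is
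$$
p_i\cdot\ell(\Phi(x_i)\theta_i)-p_i\cdot\ell(\Phi(x_i)\theta)
\ge\mathrm{KL}(p_i\|q_{\theta_i}(x_i))-(1+\epsilon)\mathrm{KL}(p_i\|q_\theta(x_i)).
$$
Sum over $i$, take expectations, and use $\kappa\le4B/\epsilon$. ∎

**Proof (Theorem 8, part 1).** Write $\ell(v)$ for $\ell^{B,\epsilon}((v,0))$, where $|v|\le B$.

*A curvature bound.* Put $\gamma=e^{-v}t_1$ and $S=t_2+\gamma$. Then $\mu=(t_2/S,\gamma/S)$, and (8) gives
$$
t_1'=\gamma/S,\qquad t_2'=-t_2/S,\qquad \ell_2'=\kappa/S.
$$
Since $2\le M\le t_1,t_2\le\kappa$,
$$
-SS'=t_2+\gamma t_2+\gamma^2\Big(1-\frac1{t_1}\Big)\ \ge\ \frac{t_2^2+2\gamma t_2+\gamma^2}{\kappa}=\frac{S^2}\kappa .
$$
Thus $(\log\ell_2')'\ge1/\kappa$. Integrating twice gives, for either sign of $z$ with $v+z\in[-B,B]$,
$$
\ell_2(v+z)-\ell_2(v)\ge\kappa\,\ell_2'(v)\,(e^{z/\kappa}-1).
$$
Now $|z|\le2B\le\kappa$, and $e^x\ge1+x+x^2/3$ for $x\ge-1$. Using also the symmetry $\ell_1(v)=\ell_2(-v)$, we obtain for both labels $y$
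$$
\ell_y(v+z)\ge\ell_y(v)+\ell_y'(v)z+\frac{|\ell_y'(v)|}{3\kappa}z^2 . \tag{10}
$$

*Leaving one out.* We use the stability method of Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018), with (10) as the curvature condition. Draw $T+1$ samples. Let $\theta^\circ$ minimize their total loss, and let $\theta^i$ be the estimator computed without sample $i$. Put
$$
g_s=\ell'_{y_s}(\theta^\circ\cdot x_s)\ne0,\qquad H=\sum_s|g_s|\,x_sx_s^\top .
$$
Fix $i$, and let $z_s=(\theta^i-\theta^\circ)\cdot x_s$. Optimality of $\theta^\circ$ gives $\sum_sg_sz_s\ge0$. Optimality of $\theta^i$ and (10) give
$$
0\ge\sum_{s\ne i}g_sz_s+\frac1{3\kappa}\sum_{s\ne i}|g_s|z_s^2
\ge-|g_iz_i|+\frac1{3\kappa}\sum_{s\ne i}|g_s|z_s^2 .
$$
As $|z_i|\le\kappa$, it follows that $\sum_s|g_s|z_s^2\le4\kappa|g_iz_i|$.

The vector $x_i$ lies in the range of $H$. With $H^+$ the pseudoinverse, Cauchy–Schwarz gives
$$
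z_i^2\le(x_i^\top H^+x_i)\sum_s|g_s|z_s^2,\qquad\text{so}\qquad |z_i|\le4\kappa\,|g_i|\,x_i^\top H^+x_i .
$$
By (8) the loss is 2-Lipschitz. Summing over $i$,
$$
\sum_i\big[\ell_{y_i}(\theta^i\cdot x_i)-\ell_{y_i}(\theta^\circ\cdot x_i)\big]
\le8\kappa\,\mathrm{tr}(H^+H)\le\frac{32Bd}{\epsilon}.
$$
Take expectations and use the optimality of $\theta^\circ$ again. The expected $\ell$-risk of $\hat\theta$ then exceeds the $\ell$-risk of any fixed $\theta$ by at most $32Bd/(\epsilon(T+1))$. Subtract $\mathbb E\,\underline L(p(X))$ from both risks and apply (6). ∎

**Proof (Theorem 8, part 2).** *Upper bound.* In part 1 choose $\epsilon=\min\{1,\sqrt{32Bd/(AT)}\}$, with $\epsilon=1$ if $A=0$. The excess risk is then at most $32Bd/T+12\sqrt{ABd/T}$. The estimator $\hat\theta=0$ has excess risk at most $\log2$.

*Setup for the lower bound.* Index the coordinates by $0,\dots,m$, where $m=d-1$. We use two families of distributions $P_s$, with $s$ drawn uniformly from $\{\pm1\}^m$. In both, each $j\in\{1,\dots,m\}$ has a block of two instances with total probability $\rho$, where $m\rho\le1/2$. The remaining probability is on the instance $e_0/B$, whose true logit is 1. Hence there is a universal $c_0\in(0,1)$ such that
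$$
K_{P_s}(\theta)\ge c_0\qquad\text{whenever }\theta_0<B/2. \tag{11}
$$

*The term $Bd/T$.* Let $\rho=1/(2\max\{T,m\})$. Block $j$ consists of $e_j/2\pm e_0/4$, each with probability $\rho/2$. Labels follow the model with parameter $(B,Bs)$, so $A(P_s)=0$. Both true logits in block $j$ have sign $s_j$.

If $\theta_0\ge B/2$, the two logits predicted in block $j$ differ by at least $B/4$, so one of them has magnitude at least $B/8$. When $s_j$ has the opposite sign to that logit, the KL divergence at that instance is at least $B/16-\log2\ge B/32$.

Let $U$ be the number of blocks absent from the sample. Then $\mathbb EU\ge m(1-T\rho)\ge m/2$. Given the sample and the estimator's randomness, the signs of these blocks are still uniform. Together with (11), this shows that the conditional expectation of $K_{P_s}(\hat\theta)$ is at least
$$
\min\{c_0,\ U\rho B/128\}\ \ge\ \frac Um\min\{c_0,\ m\rho B/128\}.
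$$
Taking expectations gives a lower bound of order $\min\{1,Bd/T\}$.

*The term $\sqrt{ABd/T}$.* Put $A'=\min\{A,c_0/2\}\ge c_0A/2$ and $\rho=A'/(mB)$. If $T\rho<1$, then $\sqrt{ABd/T}=O(Bd/T)$, and the previous bound suffices. Otherwise let $\delta=1/(3\sqrt{T\rho})\le1/3$.

Block $j$ now consists of $3e_0/4\pm e_j/4$, with probabilities $\rho(1\pm s_j\delta)/2$, and its label is always 2. Evaluating at $(B,0,\dots,0)$ gives
$$
A(P_s)\le m\rho\log(1+e^{3B/4})\le m\rho B=A' .
$$
If $\theta_0\ge B/2$, every logit $z$ in a block is at least $B/8$. Its loss $\log(1+e^z)$ then lies between $z$ and $z+e^{-B/8}$. Comparing $\theta$ with $(\theta_0,-Bs)$ gives
$$
K_{P_s}(\theta)-A(P_s)\ \ge\ \frac{\rho\delta}4\sum_{j=1}^m(B+s_j\theta_j)-m\rho e^{-B/8}. \tag{12}
$$
If $\theta_0<B/2$, then by (11) the left side is at least $c_0-A'\ge m\rho B$, so (12) holds in this case too.

Two sample distributions that differ only in $s_j$ have KL divergence
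$$
T\rho\delta\log\frac{1+\delta}{1-\delta}\le3T\rho\delta^2=\frac13 .
$$
By Pinsker's inequality their total variation distance is below $1/2$. Therefore $\mathbb E[s_j\hat\theta_j]\ge-B/2$, and by (12) the average excess risk is at least $m\rho(\delta B/8-e^{-B/8})$.

The assumption on $A$ gives $T\rho\le e^{B/4}$, so $e^{-B/8}\le3\delta\le\delta B/16$. The average excess risk is thus at least
$$
\frac{m\rho\delta B}{16}=\frac1{48}\sqrt{\frac{A'Bm}{T}} .
$$
The larger of the two lower bounds has the claimed order. ∎

## Appendix B. Logit Link

For $\sigma(v)=1/(1+e^{-v})$ we have $r(u)=u+1+e^{-u}$ and $l(u)=u-1-e^u$. The first is convex and the second concave, so the extrema defining $r^*$ and $l^*$ occur at endpoints. Hence
$$
h^*(v)=\max\big\{1,\ \ \sigma(v)(b+1+e^{-b}-v),\ \ \bar\sigma(v)(v-a+1+e^a)\big\}.
$$
Log loss has weight 1, so its cost is $\max h^*$.

On $[-B,B]$, symmetry reduces this to maximizing $\sigma(v)(B+1+e^{-B}-v)$, which is log-concave. Its stationary point satisfies $v+e^v=B+e^{-B}$ and lies in $[0,B]$. The value there is $e^v\ge1$. So the cost solves $\kappa+\log\kappa=B+e^{-B}$.

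## Appendix C. Probit and Complementary Log-Log Links

For log loss under a general link, $k_0=\sigma'/(\sigma\bar\sigma)$. Let $\lambda=\sigma'/\bar\sigma$ be the hazard rate. The first term of (3) contributes
$$
\max_{-B\le v\le u\le B}\ \Big[\lambda(v)(u-v)+\frac{\lambda(v)}{\lambda(u)}\Big]
$$
to the cost on $[-B,B]$.

For the probit link the second term contributes the same amount, by symmetry. The Gaussian hazard rate is increasing, lies between $v$ and $v+1$ for $v\ge0$, and is at most twice the Gaussian density for $v\le0$. So the cost is $B^2/4+O(B)$ as $B\to\infty$.

For the complementary log-log link, $\sigma(v)=1-\exp(-e^v)$ and $\lambda(v)=e^v$. For $B\ge1/2$, taking $u=B$ and $v=B-1$ shows that the cost is at least $e^{B-1}$. Under this link, every proper loss that dominates log loss has an exponentially small exp-concavity constant.
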